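# Sarsa with a Learning Rate of One Is an Exact Maximum-Entropy Learner

Claude

*Autonomous unpublished manuscript*

Abstract— **Sarsa samples the next action in its update, and the resulting variance is generally taken to be noise that a small learning rate must suppress. We determine what this variance does to on-line behavior. In every finite acyclic deterministic task, unmodified Sarsa with Boltzmann exploration and a learning rate of 1 reaches each terminal state with exactly the long-run frequency of the optimal maximum-entropy policy. This holds at every temperature, although the action values need not converge, and it fails for Expected Sarsa. The same conservation law gives the exact success rate of $\epsilon$-greedy Sarsa in binary tasks, which can be exponentially smaller than that of Expected Sarsa. It also identifies the only proportional exploration rule under which the variance has no effect on outcomes. For general finite environments without returning actions, we prove a bound on the on-line return of both algorithms under Boltzmann exploration. The bound holds for every learning rate, needs no mixing assumption, and contains no term for the variance of action selection.**

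## I. Introduction

An on-policy reinforcement learning method is judged by the reward it collects while it learns. The standard example is Sarsa [1], [2], which moves the value of each action toward the reward plus the value of the action taken next. Expected Sarsa replaces the latter by its average under the current policy.

Van Seijen, van Hasselt, Whiteson and Wiering [3] showed that the two targets have the same mean, and computed the extra variance of Sarsa's target. They concluded that deterministic environments allow Expected Sarsa, but not Sarsa, to use the learning rate $\alpha=1$. Their experiments, which used constant learning rates, showed Sarsa deteriorating after a good start and appearing to diverge. Their convergence theorem, like that for Sarsa [4], requires vanishing learning rates and does not distinguish the two methods. This leaves open how the extra variance changes the behavior that is learned.

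Later theory mostly treats sampling noise as an error to be kept small. Convergence results and finite-time bounds for Sarsa assume ergodicity and a policy that depends weakly on the values [5], [6], [7]. Zhang et al. [8] prove convergence to a region, and remark on how little is known about tabular Sarsa with a fixed exploration rule. Amortila et al. [9] allow every $\alpha\le1$, but their updates are synchronous, so a low value does not reduce how often it is revised. Regret bounds for Q-learning use exploration bonuses [10] or irreducibility assumptions [11].

Boltzmann exploration is considered especially troublesome. Asadi and Littman [12] showed that it can destabilize Sarsa, and proposed a log-average-exp backup, mellowmax, in its place. That backup defines maximum-entropy control [13], [14], whose optimal policy samples trajectories from a Gibbs distribution. Learning the terminal distribution of such a policy is also the task of a generative flow network [15].

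In this paper, we show that Sarsa solves this control problem without the modified backup. With $\alpha=1$, the noise in its updates changes how often each action is tried, by exactly the amount needed to produce the Gibbs distribution over terminal states (Theorem 1). We obtain exact laws for $\epsilon$-greedy exploration in binary tasks (Theorem 2) and for stochastic trees (Theorem 3).

We then consider arbitrary learning rates. We characterize the exploration rule under which Sarsa and Expected Sarsa have identical outcomes (Theorem 4), and bound the on-line return of both methods under Boltzmann exploration (Theorem 5). Examples show that either method can beat the other by the order that this bound permits.

The closest earlier results concern a single decision. An option with a poor estimate is sampled less often, so the estimate persists. This is the hot stove effect of Denrell and March [16], and Denrell [17] computed the resulting long-run choice probabilities for logit learners. The one-stage case of our formulas belongs to that work. Our proofs also borrow the harmonic mean identity [18], the use of harmonic functions to build invariants for rotor walks [19], and the use of the sum of all action values as a potential [20].

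## II. Background

We consider a finite Markov decision process with bounded rewards and discount factor $\gamma\in[0,1]$. Action sets may depend on the state. Both algorithms start from a fixed table $Q_0$ and use a constant learning rate $\alpha\in(0,1]$:

$$Q(s_t,a_t)\leftarrow(1-\alpha)Q(s_t,a_t)+\alpha\,[r_{t+1}+\gamma y_{t+1}].\tag{1}$$

For Sarsa, $y_{t+1}=Q(s_{t+1},a_{t+1})$. For Expected Sarsa, $y_{t+1}=\sum_a\pi(s_{t+1},a)Q(s_{t+1},a)$. At a terminal state, $y_{t+1}=0$.

Throughout, we assume that there are no *returning actions*, that is, $P(s|s,a)=0$. Any task can be put in this form by adding a parity bit to the state. The update (1) then leaves the values at $s_{t+1}$ unchanged. We call $Q(s_t,a_t)$, at the moment $a_t$ is selected, the value *read* at time $t$. It is the number used in Sarsa's preceding target, and it is also the number that the update of $(s_t,a_t)$ replaces.

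Fix a positive *reference policy* $\mu$, usually the uniform one. A *proportional rule* selects actions according to

$$\pi(s,a)=\frac{\mu(s,a)f(Q(s,a))}{\sum_b\mu(s,b)f(Q(s,b))},\tag{2}$$

where $f$ is positive and continuous. *Boltzmann exploration* with temperature $\tau>0$ is the case $f(q)=e^{q/\tau}$.

Consider an undiscounted deterministic task with start state $s_0$. Write $R$ for the return of an episode and $X$ for its terminal state. The *maximum-entropy policy* maximizes $E\{R\}$ minus $\tau$ times the Kullback–Leibler divergence of its trajectory distribution from that of $\mu$. It weights each trajectory of $\mu$ by $e^{R/\tau}$ [13], [14]. Its regularized value and its terminal distribution are therefore

$$V_\tau(s)=\tau\ln E_\mu\{e^{R/\tau}\mid s\},\qquad p_\tau(x)=\frac{E_\mu\{e^{R/\tau}\,1[X=x]\mid s_0\}}{E_\mu\{e^{R/\tau}\mid s_0\}}.\tag{3}$$

We define $Q_\tau(s,a)$ in the same way, conditioning on the first action.

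We will use Azuma's inequality: a sum of $K$ martingale differences, each bounded by $c$, exceeds $c\sqrt{2K\ln(2/\delta)}$ in absolute value with probability at most $\delta$. In particular, such a sum is $o(K)$ with probability one (w.p.1).

## III. Reciprocal Updates

With $\alpha=1$, Sarsa overwrites each value by a single sample. Under (2), a poor value is seldom read, so it is seldom copied to the preceding action. Once copied, however, it stays for a long time, because that action is now seldom selected. The two effects balance when the table is measured on the scale $1/f(Q)$.

To make this precise, we define the *reciprocal scheme*. It keeps a positive table $u$ and selects actions with probabilities

$$\pi(s,a)=\frac{\mu(s,a)\,h(s)}{u(s,a)},\qquad h(s)=\Big(\sum_b\frac{\mu(s,b)}{u(s,b)}\Big)^{-1}.\tag{4}$$

Its update is

$$u(s_t,a_t)\leftarrow(1-\alpha)\,u(s_t,a_t)+\alpha\,\kappa_t\,w_{t+1}.\tag{5}$$

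Here $w_{t+1}=1$ at a terminal state. Otherwise $w_{t+1}=u(s_{t+1},a_{t+1})$ in the sampled version, and $w_{t+1}=h(s_{t+1})$ in the expected version. The factor $\kappa_t$ is positive and bounded. It is drawn afresh from a distribution that depends only on $(s_t,a_t)$.

For any function $F$ of the action, (4) gives

$$\sum_a\pi(s,a)\,u(s,a)F(a)=h(s)\sum_a\mu(s,a)F(a).\tag{6}$$

Thus, after weighting by the value read, the changing policy $\pi$ acts like the fixed policy $\mu$.

We say that a task has *terminal rewards* if only the last step is rewarded, with a reward whose distribution depends only on the terminal state. For $\gamma=1$, the following are instances of the reciprocal scheme:

1) Boltzmann Sarsa with $\alpha=1$. Take $u=e^{-Q/\tau}$ and $\kappa_t=e^{-r_{t+1}/\tau}$.
2) Sarsa with $\alpha=1$, terminal rewards and any rule (2). Take $u=1/f(Q)$, with $\kappa_t=1/f(r_{t+1})$ on the last step and $\kappa_t=1$ otherwise.
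3) Sarsa or Expected Sarsa with any $\alpha$, terminal rewards and $f(q)=1/(M-q)$, where $M$ strictly exceeds an upper bound on the rewards and initial values. Take $u=M-Q$, with $\kappa_t=M-r_{t+1}$ on the last step and $\kappa_t=1$ otherwise.

Each follows by substitution in (1) and (2). For Expected Sarsa, use (6) with $F=1$.

## IV. Convergence

In this section, we prove that the frequencies of outcomes converge even when the table does not. We call a task *admissible* if the following hold:

1) $\gamma=1$, every episode starts in $s_0$, and a terminal state is reachable from every state,
2) transitions are deterministic, although rewards may be random,
3) every state-action pair that lies on a cycle has reward zero.

The third condition holds for all acyclic tasks and for all tasks with terminal rewards. Different paths may merge in any way.

For a reciprocal scheme, let $c(s,a)=1/E\{\kappa\mid s,a\}$. For a function $g$ on the terminal states, define

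$$Z^g(s)=E_\mu\Big\{g(X)\prod_t c(s_t,a_t)\,\Big|\,s\Big\},\qquad Z^g(s,a)=c(s,a)Z^g(s'),$$

where $s'$ is the successor of $(s,a)$. Then $Z^g(x)=g(x)$ at terminal states, and elsewhere

$$Z^g(s)=\sum_a\mu(s,a)Z^g(s,a).\tag{7}$$

Write $Z$ for the case $g=1$. For a set $Y$ of terminal states, let $p(Y)=Z^{1_Y}(s_0)/Z(s_0)$. Let $N_K(Y)$ count the episodes among the first $K$ that end in $Y$.

*Lemma 1:* Run either version of the reciprocal scheme on an admissible task, with $\kappa=1$ for pairs on cycles. Assume that all entries stay in a fixed interval $[u_{\min},u_{\max}]\subset(0,\infty)$, and let $B=\alpha^{-1}u_{\max}\sum_{s,a}Z(s,a)$. Then, for every $Y$ and $K$,

$$|E\{N_K(Y)\}-Kp(Y)|\le2B,\tag{8}$$

and with probability at least $1-\delta$,

$$|N_K(Y)-Kp(Y)|\le2B+(1+2B)\sqrt{2K\ln(2/\delta)}.\tag{9}$$

Moreover, the average of the entries read at the first steps of the episodes converges to $1/Z(s_0)$ w.p.1.

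*Proof:* A pair that occurs twice in an episode lies on a cycle, so it has $c=1$. Hence the product in the definition of $Z^g$ is bounded. All action probabilities are bounded away from zero, so the expected length of an episode is bounded uniformly in the table. This justifies taking expectations term by term below.

Consider the potential

$$\Phi=\sum_{s,a}Z^g(s,a)\,u(s,a),$$

and let $\Phi_k$ be its value after episode $k$. Write $E_k$ for expectation given the first $k-1$ episodes. Let episode $k$ visit $s_0,\dots,s_n=X_k$. Let $u_t$ be the entry read at its step $t$, let $h_t$ be $h(s_t)$ at that moment, and put $h_n=1$. By (5),

$$\Phi_k-\Phi_{k-1}=\alpha\sum_{t<n}Z^g(s_t,a_t)\,(\kappa_tw_{t+1}-u_t).$$

First condition on the history just before $a_t$ is drawn. By (6) and (7), the mean of $Z^g(s_t,a_t)u_t$ is $Z^g(s_t)h_t$.

Next condition on the history just after $a_t$ is drawn, including the update of the preceding pair. This determines $s_{t+1}$. Since $s_{t+1}\ne s_t$, it also determines the entries from which $a_{t+1}$ is drawn. Thus $\kappa_t$ and $w_{t+1}$ are conditionally independent, and $w_{t+1}$ has mean $h_{t+1}$ by (6). The mean of $Z^g(s_t,a_t)\kappa_tw_{t+1}$ is therefore $Z^g(s_{t+1})h_{t+1}$.

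After these two substitutions the sum telescopes, and we obtain the conservation law

$$E_k\{\Phi_k-\Phi_{k-1}\}=\alpha\big(E_k\{g(X_k)\}-Z^g(s_0)\,h_0\big).\tag{10}$$

Take $g=1_Y-p(Y)$. Then $Z^g(s_0)=0$ and $|\Phi|\le\alpha B$. By (10), the variables

$$g(X_k)-(\Phi_k-\Phi_{k-1})/\alpha$$

are martingale differences bounded by $1+2B$. Their sum over $k\le K$ differs from $N_K(Y)-Kp(Y)$ by at most $2B$. This gives (8), and Azuma's inequality gives (9).

Finally, take $g=1$. Since $E_k\{u_0\}=h_0$, the variables $1-Z(s_0)u_0-(\Phi_k-\Phi_{k-1})/\alpha$ are bounded martingale differences. Their average tends to zero w.p.1, which proves the last claim. ∎

We now state the main result. If rewards are random, (3) is to be computed with each reward replaced by its certainty equivalent $-\tau\ln E\{e^{-r/\tau}\mid s,a\}$. This leaves deterministic rewards unchanged.

*Theorem 1:* Run Sarsa with $\alpha=1$ and Boltzmann exploration on an admissible task, with any temperature and any initial table. Let $q_k$ be the value read at the first step of episode $k$. Then, w.p.1,

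$$\frac{N_K(x)}{K}\to p_\tau(x)\ \text{ for every terminal state }x,\qquad-\tau\ln\Big(\frac1K\sum_{k\le K}e^{-q_k/\tau}\Big)\to V_\tau(s_0).$$

The table is bounded. If $q_{\min}$ is a deterministic lower bound on its entries, then (8) and (9) hold with $p=p_\tau$ and $B=\sum_{s,a}e^{(Q_\tau(s,a)-q_{\min})/\tau}$.

*Proof:* By induction over updates, each entry is a sum of sampled rewards along a walk, plus either zero or an initial value. A pair that occurs twice in the walk has reward zero. Hence $|Q|\le\|Q_0\|_\infty+d\,r_{\max}$ at all times, where $d$ is the number of pairs and $r_{\max}$ bounds the absolute rewards.

Lemma 1 therefore applies to the first instance in Section III. In that instance, $\tau\ln c(s,a)$ is the certainty equivalent of the reward. It follows that $Z(s)=e^{V_\tau(s)/\tau}$, $Z(s,a)=e^{Q_\tau(s,a)/\tau}$ and $p=p_\tau$. ∎

On a tree, the terminal state identifies the trajectory, so Sarsa reproduces the entire maximum-entropy policy. When paths merge, the theorem concerns where episodes end and makes no claim about the route.

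The lemma also applies to the exploration rule used in [3].

*Theorem 2:* Run Sarsa with $\alpha=1$ on an admissible task with deterministic terminal rewards $r(x)$.

1) Under any rule (2), the frequency of $x$ converges w.p.1 to a limit proportional to $P_\mu(X=x)\,f(r(x))$.
2) Suppose that each state has at most two actions and that all rewards and initial values lie in $\{0,1\}$. Let $p_0$ be the probability that the uniform policy earns reward 1. Under $\epsilon$-greedy exploration with $\epsilon\in(0,1]$ and uniform tie-breaking, the average return converges w.p.1 to

$$\frac{(2-\epsilon)\,p_0}{(2-\epsilon)\,p_0+\epsilon\,(1-p_0)}.\tag{11}$$

*Proof:* Every entry is a reward or an initial value, so Lemma 1 applies to the second instance in Section III. The product of the factors $c$ along an episode is $f(r(X))$, which gives the first claim.

In the second claim, the table stays in $\{0,1\}$. On such tables, $\epsilon$-greedy selection coincides with (2) for uniform $\mu$, $f(0)=\epsilon$ and $f(1)=2-\epsilon$. ∎

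Thus $\epsilon$-greedy Sarsa multiplies the odds of success of a random walk by exactly $(2-\epsilon)/\epsilon$, whatever the size or shape of the task.

Stochastic transitions and discounting can be treated exactly when the task is a *tree*. By this we mean that all states are reachable from $s_0$, no pair leads to $s_0$, and every other state is a possible successor of exactly one pair.

*Theorem 3:* Run Sarsa with $\alpha=1$ and a rule (2) on a finite tree, with any $\gamma\in[0,1]$. In each state, the action frequencies converge w.p.1 to the policy defined by backward induction through

$$\pi_\infty(s,a)\propto\frac{\mu(s,a)}{m(s,a)},\qquad m(s,a)=E_{\pi_\infty}\Big\{\frac1{f(R)}\,\Big|\,s,a\Big\},\tag{12}$$

where $R$ is the discounted return from $(s,a)$.

*Proof:* The table is bounded, so every pair is used infinitely often. We prove the theorem by induction from the leaves, together with the following statement. For each continuous $\varphi$, the average of $\varphi$ over the values read at $s$ tends to $E_{\pi_\infty}\{\varphi(R)\mid s\}$. At a terminal state, the value read is zero by convention and the statement is immediate.

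Fix $(s,a)$. Each use of this pair writes $r+\gamma q'$, where $q'$ is the value then read at the successor $s'$. Given $s'$ and the past, the reward is independent of $q'$. Up to bounded martingale differences, we may therefore replace $\varphi(r+\gamma q')$ by $\varphi_{s'}(q')$, where

$$\varphi_{s'}(q)=E\{\varphi(r+\gamma q)\mid s,a,s'\}$$

is continuous. The uses that lead to $s'$ have limiting frequency $P(s'|s,a)$, and they account for all visits to $s'$. By the induction hypothesis, the average of $\varphi$ over the values written at $(s,a)$ tends to $E_{\pi_\infty}\{\varphi(R)\mid s,a\}$. Each value written is read at the next use, so the values read have the same limit.

Consider the first $n$ visits to $s$, of which $n_a$ select $a$. With $u=1/f(Q)$, let $T_n$ be the sum of $h(s)$ over these visits. By (6), the sum of $u(s,a)$ over the $n_a$ uses is $\mu(s,a)T_n+o(n)$. By the preceding paragraph with $\varphi=1/f$, it is also $n_am(s,a)+o(n)$. Since $\sum_an_a=n$, we get $n_a/n\to\pi_\infty(s,a)$. Averaging over actions completes the induction. ∎

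For Boltzmann exploration and $\gamma=1$, put $\bar Q=-\tau\ln m$. Then (12) says that $\pi_\infty$ is the Boltzmann policy of the solution of

$$\bar Q(s,a)=-\tau\ln E\{e^{-(r+\bar V(s'))/\tau}\mid s,a\},\qquad\bar V(s)=\tau\ln\sum_a\mu(s,a)e^{\bar Q(s,a)/\tau},$$

with $\bar V=0$ at terminal states. Sarsa thus applies mellowmax to its own choices, and the risk-averse criterion of Howard and Matheson [21] to the randomness of the environment.

## V. Variance Analysis

We now allow any learning rate and ask how much the extra variance of Sarsa matters. For one exploration rule, it has no effect on long-run outcomes.

*Theorem 4:*

1) Consider an admissible task with terminal rewards of mean $\bar r(x)$. Let $f(q)=1/(M-q)$, with $M$ as in Section III. For both Sarsa and Expected Sarsa, and for every $\alpha\in(0,1]$, the frequency of $x$ converges w.p.1 to a limit proportional to $P_\mu(X=x)/(M-\bar r(x))$.
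2) Conversely, let $f$ be positive, continuous and strictly increasing on an interval $J$, and let $\mu$ be uniform. Suppose that, for $\alpha=1$, the two algorithms have the same limiting frequencies on all undiscounted deterministic trees of depth two whose terminal rewards and initial values lie in $J$. Then $f(q)$ is proportional to $1/(M-q)$ on $J$, for some $M$.

*Proof:* In the first claim, the entries stay in the convex hull of the terminal rewards and the initial values. The claim is then Lemma 1 for the third instance in Section III.

For the converse, consider a *fork*. The agent either stops with reward $q_0$, or goes to a state with two terminating actions whose rewards are $q_1<q_2$. By Theorem 2, Sarsa's limiting odds of going are $(f(q_1)+f(q_2))/(2f(q_0))$. For Expected Sarsa they are $f(p_1q_1+p_2q_2)/f(q_0)$, where $p_i=f(q_i)/(f(q_1)+f(q_2))$. With $\phi=1/f$, equality of these odds reads

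$$\phi(p_1q_1+p_2q_2)=\frac{2}{f(q_1)+f(q_2)}=p_1\phi(q_1)+p_2\phi(q_2).$$

So $\phi$ meets each of its chords at an interior point. Suppose that it differed somewhere from one of its chords. A maximal open interval on which the two differ would give a chord with no interior meeting point, a contradiction. Hence $\phi$ is affine, and it is strictly decreasing. ∎

Under Boltzmann exploration the variance does change behavior, but its cost is limited even in cyclic, stochastic and discounted tasks. Put

$$\theta=\frac{\alpha}{(1-\alpha)\tau},$$

and consider the equations

$$U(s,a)=-\frac1\theta\ln E\{e^{-\theta(r+\gamma U(s'))}\mid s,a\},\qquad U(s)=\tau\ln\sum_a\mu(s,a)e^{U(s,a)/\tau},\tag{13}$$

with $U=0$ at terminal states. For $\alpha=1$, the first expression means the essential infimum of $r+\gamma U(s')$.

A finite solution exists by contraction if $\gamma<1$, and by backward induction if the task is acyclic. If transitions and rewards are deterministic, the equations do not depend on $\alpha$. In that case, for $\gamma=1$, the maximum-entropy values (3) solve them whenever those values are finite.

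We measure the distance of a table from $U$ by

$$\Psi(Q)=\sum_{s,a}\psi\big(Q(s,a)-U(s,a)\big),\qquad\psi(z)=z+\tau(e^{-z/\tau}-1).$$

The function $\psi$ is convex and nonnegative, with $\psi(0)=0$ and $\psi'\le1$.

Number the steps consecutively across episodes, and let $s'_t$ be the state reached at step $t$. Define the *shortfall*

$$\ell_t=U(s_t)-r_{t+1}-\gamma U(s'_t).$$

For $\gamma=1$, the shortfalls of an episode add up to $U(s_0)-R$.

*Theorem 5:* Let $U$ be a finite solution of (13), and let $\mu_{\min}=\min_{s,a}\mu(s,a)$. For every $\alpha\in(0,1]$, $\tau>0$ and initial table, both Sarsa and Expected Sarsa with Boltzmann exploration satisfy

$$E\Big\{\sum_{t<n}\ell_t\Big\}\le\frac{\Psi(Q_0)}\alpha+\tau\ln\frac1{\mu_{\min}}\quad\text{for all }n.\tag{14}$$

If $\gamma=1$, episodes start in $s_0$, and the first $K$ episodes have finite expected length, then their returns satisfy

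$$E\Big\{\sum_{k\le K}R_k\Big\}\ge K\,U(s_0)-\frac{\Psi(Q_0)}\alpha.\tag{15}$$

*Proof:* The table is bounded at each fixed time, so all expectations below are finite. Let $\Psi_t$ be the value of $\Psi$ after $t$ updates, and let $q_t$ be the value read at step $t$. Put

$$z_t=q_t-U(s_t,a_t),\qquad b_t=\psi(q_t-U(s_t)),\qquad d_t=r_{t+1}+\gamma U(s'_t)-U(s_t,a_t).$$

We first consider action selection. Apply (6) with $u=e^{-Q/\tau}$, and use the second equation in (13). Given the history before $a_t$ is drawn, the variables $e^{(U(s_t,a_t)-q_t)/\tau}$ and $e^{(U(s_t)-q_t)/\tau}$ both have mean $h(s_t)e^{U(s_t)/\tau}$. By the definition of $\psi$,

$$E\{\psi(z_t)+U(s_t,a_t)\}=E\{b_t+U(s_t)\}.\tag{16}$$

We next consider the update. It replaces $z_t$ by

$$z_t^+=(1-\alpha)z_t+\alpha d_t+\alpha\gamma v_t,\qquad v_t=y_{t+1}-U(s'_t).$$

If $s'_t$ is terminal, then $v_t=0$. Otherwise $v_t=q_{t+1}-U(s_{t+1})$ for Sarsa, and $v_t$ is the conditional mean of this quantity for Expected Sarsa. Convexity and $\psi(0)=0$ give $E\{\psi(\gamma v_t)\}\le E\{b_{t+1}\}$ for both algorithms.

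For $\alpha<1$, convexity also gives

$$\psi(z_t^+)\le(1-\alpha)\,\psi(z_t+\theta\tau d_t)+\alpha\,\psi(\gamma v_t).$$

Given the history just after $a_t$ is drawn, $e^{-\theta d_t}$ has mean 1 by (13). Hence $E\{\psi(z_t+\theta\tau d_t)\}=E\{\psi(z_t)+\theta\tau d_t\}$. Since $(1-\alpha)\theta\tau=\alpha$, we obtain

$$E\{\psi(z_t^+)-\psi(z_t)\}\le\alpha\,E\{d_t-\psi(z_t)+b_{t+1}\}.\tag{17}$$

For $\alpha=1$ we have $d_t\ge0$. Then $\psi'\le1$ gives $\psi(z_t^+)\le d_t+\psi(\gamma v_t)$, and (17) holds again.

The left side of (17) is $E\{\Psi_{t+1}-\Psi_t\}$. Substituting (16) yields

$$E\{\ell_t\}\le E\{\Psi_t-\Psi_{t+1}\}/\alpha+E\{b_{t+1}-b_t\}.\tag{18}$$

By (13), $U(s,a)-U(s)\le\tau\ln(1/\mu_{\min})$. So (16) also gives

$$E\{b_n\}\le E\{\Psi_n\}+\tau\ln(1/\mu_{\min}).\tag{19}$$

Summing (18) over $t<n$, and using (19), $b_0\ge0$ and $\alpha\le1$, proves (14).

For (15), stop the run after episode $K$. From then on, keep the table fixed and set $\ell_t=b_t=0$. Whether the run has stopped is known before $a_t$ is drawn, so (18) remains valid. In (19), the last term is now multiplied by the probability that the run is still going at time $n$. Letting $n\to\infty$ gives (15) by dominated convergence, because the shortfalls are bounded. ∎

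The expected length in (15) is automatically finite if all rewards are at most $-c<0$. Indeed, the stopped sum of shortfalls is at least $c$ times the number of steps, minus $2K\|U\|_\infty$, and its mean is bounded in $n$.

To interpret the bound, let $\gamma=1$, let $\mu$ be uniform over at most $A$ actions, and let $V^*$ be the optimal expected return. Then (13) gives $U(s)\ge\max_aU(s,a)-\tau\ln A$. We iterate this inequality along a deterministic optimal policy in two cases.

*Deterministic tasks.* If an optimal path has $H$ steps, then for every learning rate

$$U(s_0)\ge V^*-\tau H\ln A.\tag{20}$$

*Stochastic tasks.* Suppose that episodes have at most $H$ steps, returns lie in $[0,1]$, and $\theta\le1$. Let $\sigma^2$ be the variance of the optimal policy's return $R$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$U(s_0)\ge-\theta^{-1}\ln E\{e^{-\theta R}\}-\tau H\ln A\ \ge\ V^*-\theta\sigma^2-\tau H\ln A.$$

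The variance $\sigma^2$ is due entirely to the environment. In this guarantee, only environment stochasticity calls for a small learning rate.

For an optimistic table $Q_0\ge U$, the total cost of learning in (15) is at most $\alpha^{-1}\sum_{s,a}(Q_0(s,a)-U(s,a))$. It involves no mixing time and no smallest visiting probability.

## VI. Results and Discussion

We apply the theorems to four families of undiscounted tasks. All figures below are computed from formulas rather than simulated, and $\mu$ is uniform.

We use one elementary fact about Expected Sarsa. On a deterministic tree, its table is bounded and every pair is used infinitely often. By induction from the leaves, its values converge, for every $\alpha$, to the solution of $Q(s,a)=r+\sum_{b}\pi(s',b)Q(s',b)$.

### A. *Ledge Walking*

A *ledge* of length $H$ is a chain of $H$ states. In each state the agent either moves on or falls, and falling ends the episode. Let the reward be 1 for completing the ledge and 0 otherwise. Use $\epsilon$-greedy exploration and $Q_0=0$.

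Expected Sarsa succeeds with limiting frequency $(1-\epsilon/2)^H$. For Sarsa with $\alpha=1$, the frequency is (11) with $p_0=2^{-H}$, which is at most $2^{1-H}/\epsilon$. With $H=20$ and $\epsilon=0.01$, the two frequencies are approximately $0.90$ and $0.00019$.

*Discussion.* Van Seijen et al. hypothesized that Expected Sarsa outperforms Sarsa under $\epsilon$-soft exploration, and found almost no difference at $\epsilon=0.01$ [3]. The ledge agrees with their ordering, but shows that a small $\epsilon$ need not make the difference small. Here Sarsa needs $\epsilon=O(2^{-H})$ to succeed with constant probability.

### B. *Ledges under Boltzmann Exploration*

We take $\tau=1$, since other temperatures follow by scaling the rewards. Sarsa uses $\alpha=1$. Consider a ledge of length $2H$ on which falling has reward $-C$ and all other rewards are zero. As $C\to\infty$, its value under Expected Sarsa tends to 0, while its weight $E_\mu\{e^R\}$ tends to $4^{-H}$. In the next two tasks, we first let $C\to\infty$, so that falls contribute nothing to the limiting returns, and then take $H$ large.

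*1) Expected Sarsa is better.* The agent chooses between entering this ledge and stopping with reward $-H$. Expected Sarsa stops with odds $e^{-H}$. By Theorem 1, Sarsa stops with odds $(4/e)^H$. Their average returns are $-o(1)$ and $-H+o(1)$, respectively.

*2) Sarsa is better.* Let $\lambda=1/(1+e)$. The agent starts at height $H$, and height 0 is terminal. At height $j$ it can descend with reward 0, or receive $-1-(j-1)\lambda$ and enter a separate copy of the ledge.

For Expected Sarsa, induction shows that height $j$ has value $-j\lambda$. Indeed, its two action values differ by 1, so the worse action is chosen with probability $\lambda$. The average return is therefore $-\lambda H$.

For Sarsa, the complete descent has weight $2^{-H}$ in (3). The other paths without a fall have total weight at most $4^{-H}$, and returns at least $-1-\lambda H$. By Theorem 1, the average return is $-o(1)$.

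*Discussion.* The hypothesized ordering does not extend to Boltzmann exploration. Both trees have depth $O(H)$, so by (15) and (20) the long-run returns of the two algorithms differ by at most $O(\tau H)$. The examples attain this order in both directions.

The first task also exhibits a drop in performance, qualitatively like the one reported in [3]. Take $C$ large but finite, and start Sarsa from the optimal action values. Its table is unchanged until the first fall, which has probability at most $2He^{-C}$ per episode. It is thus nearly optimal for a long time, yet its average return eventually approaches a value near $-H$. This also shows that the convergence time in Theorem 1 must in general be exponential in the reward range divided by $\tau$. The optimistic case of Theorem 5 has no such dependence.

### C. *The Fork*

Run Boltzmann Sarsa with $\alpha<1$ on the fork of Theorem 4, with the terminating actions initialized to their rewards. From one use to the next, the value of going evolves as $Q\leftarrow(1-\alpha)Q+\alpha W$, where the samples $W$ are independent, identically distributed and not constant. This recursion is ergodic, with the stationary distribution of $\bar W=\sum_{j\ge0}\alpha(1-\alpha)^jW_j$.

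Between two uses, the number of episodes that stop is geometric with mean $e^{(q_0-Q)/\tau}$. The limiting odds of stopping are therefore $E\{e^{(q_0-\bar W)/\tau}\}$. By strict convexity, they are smaller than the odds $E\{e^{(q_0-W)/\tau}\}$ obtained at $\alpha=1$.

*Discussion.* A learning rate of 1 is the only constant learning rate for which Theorem 1 holds on all admissible tasks.

### D. *A Loop*

Let $s_0$ have a single action, leading to $s_1$. In $s_1$ the agent can exit or go back to $s_0$. Every step has reward $-1$. Run Sarsa with $\alpha=1$.

Whenever *back* is selected, two consecutive updates copy its value to $s_0$ and then return it, lowered by 2. Under both Boltzmann and $\epsilon$-greedy exploration, this action is selected infinitely often. Otherwise its probability would eventually be a positive constant, a contradiction. Hence $Q(s_1,\textit{back})\to-\infty$ w.p.1.

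*Discussion.* At $\alpha=1$, the divergence of tabular Sarsa suggested by the experiments in [3] can be literal. The example also shows that the condition on cycles cannot simply be removed from Theorem 1. From the third episode on, the first value read is always $-2$, whereas $V_\tau(s_0)<-2$. Under Boltzmann exploration Theorem 5 still applies, so the return guarantee survives the divergence of the table.

## VII. Conclusion

The variance of Sarsa's update has an effect that depends on the exploration rule and can often be computed exactly. At a learning rate of 1, it makes Boltzmann Sarsa reproduce the outcomes of the optimal maximum-entropy policy. At the same learning rate, it limits $\epsilon$-greedy Sarsa in binary tasks to a fixed multiple of the odds of a random walk. With terminal rewards and probabilities proportional to $1/(M-Q)$, it has no effect on limiting outcomes at any learning rate. Under Boltzmann exploration, Sarsa and Expected Sarsa also share a return guarantee in which only the variance of the environment limits the learning rate.

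We have not obtained an exact law for Boltzmann Sarsa at intermediate learning rates, or for stochastic transitions when paths merge. In those cases, Theorem 5 gives only a one-sided bound.
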